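\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\SiDO}{SiDO}
\DeclareMathOperator{\LPsep}{LPsep}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\CD}{C^{\Delta}}

\title{Blended Conditional Gradients without epochs:\\
  linear convergence from a single potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the linear convergence theorem of Braun,
  Pokutta, Tu, and Wright for \emph{blended conditional gradients},
  with the same algorithm, oracles, and constants.  The original proof
  cuts the run into epochs on which a gap estimate is constant, and
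  counts the steps of each type in each epoch.  We instead eliminate
  the gap estimate from the progress bound: every Frank--Wolfe step and
  every descent step contracts the primal gap by a fixed factor.
  Hence one potential, a sum of three terms, falls by at least one in
  every iteration, and its total change gives the bound.  Replacing one
  term yields the $O(1/\varepsilon)$ bound for smooth convex functions.
\end{abstract}

\section{Introduction}

Conditional gradient methods \cite{FW56} minimize a smooth convex
function $f$ over a polytope $P$ by moving towards vertices found by
linear optimization.  \emph{Lazy} variants accept any vertex that is
good enough relative to a running estimate $\Phi_t$ of the optimality
gap, and halve the estimate when it proves too ambitious.  The blended
conditional gradient (BCG) algorithm of Braun, Pokutta, Tu, and Wright
\cite{BPTW19} interleaves such steps with descent over the convex hull
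of the vertices in use.  Their main result is that BCG converges
linearly for strongly convex $f$.

In this note we prove that result one iteration at a time.  The
algorithm maintains an upper bound on the primal gap in terms of
$\Phi_t$.  Read in the other direction, this is a \emph{lower bound on
$\Phi_t$ in terms of the current primal gap}.  A step that is good
relative to $\Phi_t$ is therefore good relative to the primal gap, no
matter when $\Phi_t$ was last updated, and there is no need to group
the iterations by the value of $\Phi_t$.

\subsection*{Related work}

The analysis by epochs comes from the parameter-free lazy algorithm of
Braun, Pokutta, and Zink \cite[Section~4]{BPZ19}.  It is used for BCG
in \cite[Theorem~3.1]{BPTW19}, and again for lazy blended pairwise
conditional gradients by Tsuji, Tanaka, and Pokutta
\cite[Theorem~3.6]{TTP21}.  These are the proofs closest to ours.
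Linear rates for other lazy methods appear in
\cite[Theorem~3.16]{survey} and \cite[Theorem~3]{HRBDP25}.

For methods that are not lazy, contraction in each good step is the
standard argument; see Lacoste-Julien and Jaggi \cite{LJ15}, and also
\cite[Corollary~4.2]{BPTW19} and \cite[Theorem~3.2]{TTP21}.  Those
proofs use an exact Frank--Wolfe vertex in every iteration, which BCG
does not compute.  Charging drop steps to the growth of the active set
is also taken from \cite{LJ15}.  Our two starting estimates,
\eqref{eq:invariant} and \eqref{eq:gain}, occur in \cite{BPTW19} and
are proved again here.  There the first is shown for all iterations,
but applied only at the start of an epoch.  Potentials are a standard
device of amortized analysis; we have not seen one used in this way
for BCG.

\subsection*{Contribution}

\begin{description}
\item[A proof without epochs.]
  One monotone quantity replaces the partition into epochs, the
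  per-epoch counters for each type of step, and the summation over two
  classes of epochs.  We also dispense with the ordinary curvature
  constant and the lemma comparing it with the simplicial curvature.
  The only outside result used is Carath\'eodory's theorem.
\item[The full range of parameters.]
  The bound of \cite{BPTW19} contains two logarithms that may be
  negative, in which case they no longer count epochs.  We show that
  the first may keep its sign.  The second has to be truncated at zero.
\item[Smooth convex functions.]
  The same argument proves the sublinear bound stated without proof in
  \cite{BPTW19}.
\end{description}

\subsection*{Outline}

Section~\ref{sec:prelim} fixes the assumptions and the oracles.
Section~\ref{sec:bcg} contains the algorithm, the theorem, and its
proof, and Section~\ref{sec:convex} drops strong convexity.
Appendix~\ref{sec:gsc}, which the proof does not need, verifies that
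strongly convex functions have positive geometric strong convexity.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $P$ is a polytope with $\dim P \geq 1$, and $f$ is a
differentiable convex function on $P$ with a minimizer $x^*$.  Scalar
products are written by juxtaposition, $\|\cdot\|$ is the Euclidean
norm, $\log$ is the binary logarithm, and
$\log^+ u := \max\{\log u, 0\}$.

For a set $S = \{v_1, \dots, v_k\}$ of vertices of $P$, let
$f_S(\lambda) := f(\sum_i \lambda_i v_i)$ on the probability simplex
$\Delta^k$.  Let $L_{f_S}$ be the least $L \geq 0$ such that
\[
  f_S(\lambda') \leq f_S(\lambda)
  + \nabla f_S(\lambda)(\lambda' - \lambda)
  + L \|\lambda' - \lambda\|^2 / 2
  \qquad \text{for all } \lambda, \lambda' \in \Delta^k.
\]
The \emph{simplicial curvature} is
$\CD := \max_{|S| \leq 2 \dim P} L_{f_S}$.  We assume
$0 < \CD < \infty$, as is the case for smooth, strongly convex $f$.
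Squared distances in $\Delta^k$ are at most $2$, so whenever
$|S| \leq 2 \dim P$,
\begin{equation}
  \label{eq:smooth}
  f(x) - f(x + \gamma (v - x))
  \geq \gamma \nabla f(x)(x - v) - \CD \gamma^2
  \qquad \text{for } x, v \in \conv S,\ 0 \leq \gamma \leq 1.
\end{equation}

We say that $f$ has \emph{geometric strong convexity} $\mu > 0$ if
\begin{equation}
  \label{eq:gsc}
  2 \mu \, (f(x) - f(x^*))
  \leq \Bigl( \max_{y \in S,\, z \in P} \nabla f(x)(y - z) \Bigr)^2
\end{equation}
for every vertex set $S$ and every $x \in \conv S$.  This is the
property by which $\mu$ is introduced in \cite{BPTW19}.  The standard
choice for an $\alpha$-strongly convex function is $\mu = \alpha W^2$,
where $W$ is the pyramidal width of $P$ \cite{LJ15}.  It satisfies
$\mu \leq 2 \CD$; see Lemma~\ref{lem:gsc}.

\subsection{Simplex Descent Oracle}

Let $x \in \conv S$ and $g := \max_{u, v \in S} \nabla f(x)(u - v) > 0$.
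The oracle $\SiDO(x, S)$ returns a set $S' \subseteq S$ and a point
$x' \in \conv S'$ forming one of the following:
\begin{description}
\item[drop step:] $S' \neq S$ and $f(x') \leq f(x)$;
\item[descent step:] $4 L_{f_S} (f(x) - f(x')) \geq g^2$.
\end{description}
The theorem concerns an arbitrary implementation.  For an example, take
$u, v$ attaining $g$, and let $\lambda_u$ be the weight of $u$ in $x$.
Moving weight $\gamma \leq \lambda_u$ from $u$ to $v$, as in
\cite{TTP21}, lowers $f$ by at least $\gamma g - L_{f_S} \gamma^2$.
So $\gamma = \min\{\lambda_u, g / (2 L_{f_S})\}$ gives a drop step or
a descent step.

\subsection{Weak-Separation Oracle}

Let $x \in P$, $\Phi > 0$, and $K \geq 1$.  The oracle
$\LPsep_P(c, x, \Phi, K)$ of \cite{BPZ19} returns either a vertex $v$
of $P$ with $c(x - v) \geq \Phi / K$, or \textbf{false}.  The latter
answer is allowed only if $c(x - z) \leq \Phi$ for all $z \in P$.

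\section{Blended Conditional Gradients}
\label{sec:bcg}

Algorithm~\ref{alg:bcg} restates the method of \cite{BPTW19}.  We write
$h_t := f(x_t) - f(x^*)$ for the primal gap, which never increases, and
call Frank--Wolfe steps and descent steps \emph{productive}.  By
convexity $h_0 \leq 2 \Phi_0$, so only accuracies
$\varepsilon \leq 2 \Phi_0$ require any iterations.

\begin{algorithm}[ht]
  \caption{Blended Conditional Gradients \cite{BPTW19}}
  \label{alg:bcg}
  \begin{algorithmic}[1]
    \REQUIRE function $f$, vertex $x_0$ of $P$, accuracy $K \geq 1$
    \STATE $S_0 \gets \{x_0\}$, \quad
      $\Phi_0 \gets \max_{z \in P} \nabla f(x_0)(x_0 - z) / 2$
    \FOR{$t = 0, 1, 2, \dots$}
      \STATE $(x_{t+1}, S_{t+1}, \Phi_{t+1}) \gets (x_t, S_t, \Phi_t)$
        \COMMENT{unless changed below}
      \IF{$\max_{u, v \in S_t} \nabla f(x_t)(u - v) \geq \Phi_t$}
        \label{line:test}
        \STATE $x_{t+1}, S_{t+1} \gets \SiDO(x_t, S_t)$
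          \COMMENT{drop step or descent step}
      \ELSE
        \STATE $v_t \gets \LPsep_P(\nabla f(x_t), x_t, \Phi_t, K)$
        \IF{$v_t = \textbf{false}$}
          \STATE $\Phi_{t+1} \gets \Phi_t / 2$ \COMMENT{gap step}
        \ELSE
          \STATE $x_{t+1} \gets \argmin_{x \in [x_t, v_t]} f(x)$
            \COMMENT{Frank--Wolfe step}
          \STATE $S_{t+1} \gets$ a minimal subset of $S_t \cup \{v_t\}$
            with $x_{t+1} \in \conv S_{t+1}$ \label{line:minimal}
        \ENDIF
      \ENDIF
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

Line~\ref{line:minimal} and Carath\'eodory's theorem give
$|S_t| \leq \dim P + 1$.  Thus $S_t$ together with any one vertex has
at most $2 \dim P$ elements.  (For $\dim P = 1$ there are only two
vertices in all.)  In particular $L_{f_{S_t}} \leq \CD$, and
\eqref{eq:smooth} holds for $x = x_t$ and every vertex $v$.

\begin{theorem}[{cf.\ \cite[Theorem~3.1]{BPTW19}}]
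  \label{thm:main}
  Let $f$ have simplicial curvature $\CD$ and geometric strong
  convexity $\mu$ over $P$, and let $0 < \varepsilon \leq 2 \Phi_0$.
  Then Algorithm~\ref{alg:bcg} reaches
  $f(x_T) - f(x^*) \leq \varepsilon$ at an index
  \begin{equation}
    \label{eq:main}
    T \leq
    \left\lceil \log \frac{2 \Phi_0}{\varepsilon} \right\rceil
    + 8 K \left\lceil \log \frac{\Phi_0}{2 K \CD} \right\rceil
    + \frac{64 K^2 \CD}{\mu}
      \left\lceil \log^+ \frac{4 K \CD}{\varepsilon} \right\rceil .
  \end{equation}
\end{theorem}

The formula in \cite{BPTW19} has $\log$ in place of $\log^+$, and the
two agree for $\varepsilon < 8 K \CD$.  For larger $\varepsilon$ the
truncation is necessary: \eqref{eq:gsc} stays valid as $\mu$ decreases
to $0$, and a negative last term would send the bound to $-\infty$.

\begin{proof}
Put $a := 8K$ and $b := 64 K^2 \CD / \mu$.  We first show that, for all
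$t$,
\begin{equation}
  \label{eq:invariant}
  \Phi_t \geq h_t / 2
  \qquad \text{and} \qquad
  \Phi_t^2 \geq \mu h_t / 8 .
\end{equation}
For $t = 0$ this follows from convexity and \eqref{eq:gsc}, where the
maximum equals $2 \Phi_0$.  As $h_t$ never increases, only a gap step
could destroy \eqref{eq:invariant}.  At a gap step,
$\nabla f(x_t)(x_t - z) \leq \Phi_t$ for $z \in P$ by the oracle's
answer, and $\nabla f(x_t)(y - x_t) \leq \Phi_t$ for $y \in S_t$
because the test in Line~\ref{line:test} failed.  Convexity and
\eqref{eq:gsc} give $h_t \leq \Phi_t$ and $2 \mu h_t \leq (2 \Phi_t)^2$,
which is \eqref{eq:invariant} for $t + 1$.

Next, every productive step satisfies
\begin{equation}
  \label{eq:gain}
  h_t - h_{t+1} \geq
  \min \left\{ \frac{\Phi_t}{2K}, \frac{\Phi_t^2}{4 K^2 \CD} \right\}.
\end{equation}
Indeed, a descent step gains at least $\Phi_t^2 / (4 \CD)$.  For a
Frank--Wolfe step, \eqref{eq:smooth} with $v = v_t$ and
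$\gamma = \min\{1, \Phi_t / (2 K \CD)\}$ gives a gain of at least
$\gamma \Phi_t / (2K)$.

Now we eliminate $\Phi_t$.  Suppose that $a \leq b$, that is,
$\mu \leq 8 K \CD$.  This always holds for the standard choice of
$\mu$; larger values need only another function $\Psi$, supplied in
Section~\ref{sec:large}.  By \eqref{eq:invariant}, the two entries in
\eqref{eq:gain} are at least $2 h_t / a$ and $2 h_t / b$, respectively,
and the first entry attains the minimum when $h_t \geq 4 K \CD$.  So a
productive step is a contraction:
\[
  h_{t+1} \leq \left( 1 - \frac{2}{r} \right) h_t,
  \qquad
  \text{where $r = a$ if $h_t \geq 4 K \CD$, and $r = b$ otherwise.}
\]
The same coefficient $r$ attains the minimum at $u = h_t$ in the
increasing function
\[
  \Psi(u) := \min \left\{ a \log \frac{u}{4 K \CD},\;
    b \log \frac{u}{4 K \CD} \right\}.
\]
Since $r \log(1 - 2/r) \leq -2$, we obtain
\begin{equation}
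  \label{eq:psi}
  \Psi(h_{t+1}) \leq \Psi(h_t) - 2
  \qquad \text{for every productive step with } h_{t+1} > 0 .
\end{equation}

Finally, consider the potential
\[
  V_t := |S_t| + \log \Phi_t + \Psi(h_t).
\]
While the primal gap stays positive, \emph{every iteration lowers $V_t$
by at least $1$}.  A drop step lowers the first term by at least $1$
and raises no other.  A gap step does the same for the second term.  A
productive step lowers the third term by at least $2$ and raises the
first by at most $1$.  Hence, if $h_t > \varepsilon$, then using
$|S_0| = 1 \leq |S_t|$,
\[
  t \leq V_0 - V_t
  \leq \log \frac{\Phi_0}{\Phi_t} + \Psi(2 \Phi_0) - \Psi(\varepsilon).
\]
Here $\log(\Phi_0 / \Phi_t)$ is an integer, and it is strictly less
than $\log(2 \Phi_0 / \varepsilon)$ by \eqref{eq:invariant}.  So there
is a first index $T$ with $h_T \leq \varepsilon$, and taking $t = T-1$
gives
\begin{equation}
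  \label{eq:count}
  T \leq \left\lceil \log \frac{2 \Phi_0}{\varepsilon} \right\rceil
  + \Psi(2 \Phi_0) - \Psi(\varepsilon),
\end{equation}
which is trivial if $T = 0$.  This implies \eqref{eq:main} term by
term, because $\Psi(2 \Phi_0) \leq a \log(\Phi_0 / (2 K \CD))$ and
$-\Psi(\varepsilon) \leq b \log^+(4 K \CD / \varepsilon)$.
\end{proof}

For $a \leq b$ we also have
$\Psi(2 \Phi_0) - \Psi(\varepsilon) \leq b \log(2 \Phi_0 / \varepsilon)$,
and so $T \leq (1 + b) \lceil \log(2 \Phi_0 / \varepsilon) \rceil$.
For fixed $K$, this is the form
$O\bigl(\frac{\CD}{\mu} \log \frac{\Phi_0}{\varepsilon}\bigr)$ in which
\cite{BPTW19} summarizes the bound.

The derivation of \eqref{eq:count} used only that $h_t \leq 2 \Phi_t$
and that $\Psi$ is nondecreasing and satisfies \eqref{eq:psi}.  We
apply it to two more functions.

\subsection{Large values of $\mu$}
\label{sec:large}

A constant in \eqref{eq:gsc} other than the standard one may exceed
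$8 K \CD$.  We complete the proof of Theorem~\ref{thm:main} for such
$\mu$.  First, $\Phi_0 > 2 K \CD$.  Otherwise we could take
$\gamma = \Phi_0 / (2 K \CD)$ in \eqref{eq:smooth}, with $x = x_0$ and
$v$ a vertex attaining the maximum that defines $\Phi_0$.  Together
with \eqref{eq:gsc}, this would give
$\Phi_0^2 / (2 K \CD) \leq h_0 \leq 2 \Phi_0^2 / \mu$, a contradiction.

Thus $m := \lceil \log(\Phi_0 / (2 K \CD)) \rceil \geq 1$.  Put
$\theta := 2^{2-m} \Phi_0$ and
\[
  \Psi(u) := a \int_0^u \frac{ds}{\max\{s, \theta\}}
  + b \log \min\{u, 4 K \CD\}.
\]
Both summands are nondecreasing.  Consider a productive step with
$h_{t+1} > 0$.  If $\Phi_t > 2 K \CD$, then at most $m - 1$ gap steps
have occurred, so $2 \Phi_t \geq \max\{h_t, \theta\}$.  By
\eqref{eq:gain} the step gains at least $2 \max\{h_t, \theta\} / a$,
and the first summand falls by at least $2$.  Otherwise
$h_t \leq 4 K \CD$ and the step gains at least
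$\Phi_t^2 / (4 K^2 \CD) \geq 2 h_t / b$, so the second summand falls by
at least $2$.  This proves \eqref{eq:psi}.  Now \eqref{eq:count} gives
\eqref{eq:main}, since
\[
  \Psi(2 \Phi_0) - \Psi(\varepsilon)
  \leq a \bigl(1 + (m - 1) \ln 2\bigr)
    + b \log^+ \frac{4 K \CD}{\varepsilon}
  \leq a m + b \log^+ \frac{4 K \CD}{\varepsilon}.
\]

\section{Smooth convex functions}
\label{sec:convex}

Without \eqref{eq:gsc}, the potential gives the following explicit form
of the $O(\max\{\CD, \Phi_0\} / \varepsilon)$ bound announced in
\cite{BPTW19}.

\begin{corollary}
  Let $f$ be convex with simplicial curvature $\CD$ over $P$, and let
  $0 < \varepsilon \leq 2 \Phi_0$.  Then Algorithm~\ref{alg:bcg} reaches
  $f(x_T) - f(x^*) \leq \varepsilon$ at an index
  \[
    T \leq \left\lceil \log \frac{2 \Phi_0}{\varepsilon} \right\rceil
    + 8 K \ln \frac{2 \Phi_0}{\varepsilon}
    + \frac{32 K^2 \CD}{\varepsilon}.
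  \]
\end{corollary}

\begin{proof}
Neither $\Phi_t \geq h_t / 2$ nor \eqref{eq:gain} used \eqref{eq:gsc}.
Hence a productive step gains at least
$\min\{h_t / (4K), h_t^2 / (16 K^2 \CD)\}$.  The function
$\Psi(u) := 8 K \ln u - 32 K^2 \CD / u$ is increasing and concave, so
for such a step with $h_{t+1} > 0$,
\[
  \Psi(h_t) - \Psi(h_{t+1})
  \geq \left( \frac{8K}{h_t} + \frac{32 K^2 \CD}{h_t^2} \right)
    (h_t - h_{t+1})
  \geq 2 .
\]
The claim follows from \eqref{eq:count}.
\end{proof}

\section{Final remarks}

Beyond the initial values and the monotonicity of $h_t$, the potential
argument uses four facts about the algorithm: \eqref{eq:invariant}
holds; a gap step halves $\Phi_t$ and changes nothing else; a drop step
shrinks the active set; and every remaining step satisfies
\eqref{eq:gain} and adds at most one vertex.  It therefore applies to
any lazy active-set method with these properties in which only gap
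steps change $\Phi_t$.  For example, the line search in
Algorithm~\ref{alg:bcg} may be replaced by the step size
$\min\{1, \Phi_t / (2 K \CD)\}$.

\appendix

\section{Geometric strong convexity}
\label{sec:gsc}

Let $A$ be the vertex set of $P$, and let $W > 0$ be the minimum of
$\dist(F, \conv(A \setminus F))$ over the nonempty proper faces $F$ of
$P$.  Pe\~na and Rodr\'iguez \cite[Theorems~1 and~2]{PR15} showed that
$W$ equals the pyramidal width.  That $\alpha W^2$ satisfies
\eqref{eq:gsc} is due to \cite{LJ15}; we include a proof for
completeness.  It uses a decomposition of the kind introduced in
\cite{GH13}, with the extremal segment of \cite[Proposition~1]{PR15}.

\begin{lemma}
  \label{lem:gsc}
  Let $\alpha > 0$, and suppose that
  $f(y) \geq f(x) + \nabla f(x)(y - x) + \alpha \|y - x\|^2 / 2$ for all
  $x, y \in P$.  Then $\mu = \alpha W^2$ satisfies \eqref{eq:gsc}, and
  $\mu \leq 2 \CD$.
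\end{lemma}

\begin{proof}
Let $x \in \conv S$ with $x \neq x^*$, and let $w$ be the maximum in
\eqref{eq:gsc}.  Choose $\gamma \in [0,1]$ minimal such that
$x - x^* = \gamma (y - z)$ for some $y \in \conv S$ and $z \in P$.  The
minimum exists by compactness, as $\gamma = 1$ is feasible, and it is
positive.  Let $F$ be the face of $P$ containing $z$ in its relative
interior, and write $y$ as a convex combination of $S$.

Suppose that a vertex $v \in F$ has positive weight in this
combination.  For small $\eta > 0$ we then have
$y' := (y - \eta v)/(1 - \eta) \in \conv S$ and
$z' := (z - \eta v)/(1 - \eta) \in F$.  But
$x - x^* = \gamma (1 - \eta)(y' - z')$, contradicting minimality.
Hence $y \in \conv(A \setminus F)$, so $F \neq P$ and
$\|x - x^*\| \geq \gamma W$.  By strong convexity,
\[
  f(x) - f(x^*)
  \leq \nabla f(x)(x - x^*) - \frac{\alpha}{2} \|x - x^*\|^2
  \leq \gamma w - \frac{\mu}{2} \gamma^2
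  \leq \frac{w^2}{2 \mu}.
\]

For the second claim, take distinct vertices $u$ and $v$.  Then
$W \leq \|u - v\|$, and \eqref{eq:smooth} with $S = \{u, v\}$ and
$\gamma = 1$ gives
$\mu / 2 \leq \alpha \|u - v\|^2 / 2
\leq f(v) - f(u) - \nabla f(u)(v - u) \leq \CD$.
\end{proof}

\end{document}
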